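Claude

*Autonomous unpublished manuscript*

*Article*

# Strong Convergence of Time-Varying Mean-Value Projection Methods for Pseudo-Monotone Variational Inequalities

**Abstract:** We study anchored projection methods in which both the starting point of a step and the point where the operator is evaluated are convex combinations of earlier iterates. The weights may change at every step, subject to exponential forgetting and a nondegeneracy condition. To each such method we attach a real number, its index. If the index is positive and the step sizes are small or vanish slowly, the method converges in norm to a prescribed solution. This holds for every solvable variational inequality in a Hilbert space whose operator is Lipschitz, pseudo-monotone and has a closedness property weaker than sequential weak continuity. If the index is negative, convergence can fail on a plane rotation for every small step size. Index zero is left undecided. For the inertial Mann extragradient method we also weaken the usual condition on the inertia, over the full step range $(0,1/L)$.

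**Keywords:** variational inequality; pseudo-monotonicity; mean value iteration; inertial extrapolation; extragradient method

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex.

**Problem 1.** Given $A:H\to H$, find a point of
$$S=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$

We write $P_C$ for the metric projection and $N_C(u)=\{\nu:\langle\nu,y-u\rangle\le0\ \forall y\in C\}$ for the normal cone at $u\in C$. Thus $u=P_Cz$ exactly when $z-u\in N_C(u)$. The operator $A$ is called

- (i) *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$, for all $x,y\in H$;
- (ii) *$\omega$-strongly monotone*, $\omega>0$, if $\langle Ax-Ay,x-y\rangle\ge\omega\|x-y\|^2$ for all $x,y\in H$;
- (iii) *closed at zero* if $x_n\in C$, $x_n\rightharpoonup x$ and $Ax_n\to0$ imply $x\in S$.

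For continuous pseudo-monotone $A$, Minty's lemma [1] says that
$$S=\{x\in C:\langle Ay,y-x\rangle\ge0\ \ \forall y\in C\}.\tag{1}$$
In particular, $S$ is closed and convex. Property (iii) holds for all sequentially weakly continuous operators and, by (1), for all continuous monotone ones.

Korpelevich's extragradient method [2] was analyzed for pseudo-monotone problems in Hilbert space by Vuong [3]. Liu, Qin and Yao [4] combined it with inertia and Mann averaging [5]:
$$\begin{cases}w_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad y_k=P_C(w_k-\lambda_kAw_k),\\ z_k=P_C(w_k-\lambda_kAy_k),\qquad x_{k+1}=(1-\beta_k-\gamma_k)x_k+\beta_kz_k.\end{cases}\tag{2}$$
Their main theorem asserts that $x_k\to P_S0$ when $A$ is $L$-Lipschitz, pseudo-monotone and sequentially weakly continuous. It requires $\alpha_k\|x_k-x_{k-1}\|=o(\gamma_k)$, which makes the inertia asymptotically negligible.

The step actually printed in [4] is $z_k=P_C(y_k-\lambda_kAy_k)$, although the proof uses the inequality that belongs to (2). The difference matters. Take $H=C=\mathbb C$, $Ax=\mathrm ix$, $\alpha_k=0$, $\lambda_k=\lambda$ and $\beta_k\to\beta$. The printed iteration multiplies $x_k$ by nonzero factors whose squared moduli tend to $1+\beta\lambda^2(4\beta-2+\beta\lambda^2)$. It therefore diverges for $\beta\ge1/2$ and $x_1\ne0$.

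Thresholds of this kind are known for individual methods. Averaging after several forward steps is the Lookahead method. In the absence of constraints, Pethick, Xie and Cevher [6] proved its convergence for two steps on comonotone problems, and Sanyal et al. [7] gave the range $\beta<1-1/m$ for $m$ steps on smooth monotone problems. Soe, Tam and Vetrivel [8] found the sharp range $1<c<3$ for Malitsky's golden ratio algorithm [9] on monotone problems. These results are finite-dimensional and use fixed averaging weights. For monotone problems in Hilbert space, non-vanishing inertia is treated in [10] (weak convergence) and [11] (strong convergence).

This raises the question of which ways of mixing projections and averages converge strongly on pseudo-monotone problems. We answer it, apart from a borderline case, for time-varying multistage methods with nonnegative weights satisfying (R1) and (R2) below.

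- Theorems 1 and 2 show that, for small steps, the sign of one explicit index decides the question. No periodicity or convergence of the weights is assumed. With slowly vanishing steps, $L$ need not be known.
- One consequence concerns a Mann extragradient method with relaxation $\beta$ and small steps. The extra step is needed only on an arbitrary set of iterations of lower Banach density greater than $\beta/2$, and this constant is optimal.
- Theorem 3 concerns (2) itself on the full step range. It contains the main theorem of [4], read with (2), and allows arbitrary inertial sequences in an explicit interval.

The step bound in Theorem 1 is not computed. For the particular methods and problem classes they treat, the papers above give explicit step bounds, which we do not improve.

We need two lemmas. The first follows the argument of [3].

**Lemma 1.** *Let $A$ be continuous, pseudo-monotone and closed at zero. If $x_n\in C$, $x_n\rightharpoonup x$, $\nu_n\in N_C(x_n)$ and $Ax_n+\nu_n\to0$, then $x\in S$.*

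**Proof.** By (iii) we may assume $\inf\|Ax_n\|>0$. Fix $y\in C$. Then $\eta_n=\max\{0,\langle Ax_n,x_n-y\rangle\}\to0$. The points $y_n=y+\eta_nAx_n/\|Ax_n\|^2$ tend to $y$ and satisfy $\langle Ax_n,y_n-x_n\rangle\ge0$. Hence $\langle Ay_n,y_n-x_n\rangle\ge0$. Pass to the limit and use (1). $\square$

The second is a variant of the sequence lemmas of Xu [12] and Maingé [13].

**Lemma 2.** *Let $V_n,R_n,\gamma_n\ge0$, $\gamma_n\to0$, $\sum\gamma_n=\infty$, $\sup h_n<\infty$ and $\eta>0$. Suppose that, for large $n$,*
$$(1+2\eta\gamma_n)V_n\le(1+\eta\gamma_n)V_{n-1}-R_n+\gamma_nh_n.$$
*Suppose also that $h_n\to0$ along every subsequence on which $h_n>0$, $\gamma_n>0$ and $R_n/\gamma_n$ is bounded. Then $V_n\to0$.*

**Proof.** Let $\epsilon>0$. If $\gamma_nh_n-R_n>\epsilon\gamma_n$, then $\gamma_n>0$, $h_n>\epsilon$ and $R_n/\gamma_n\le\sup h_n$. So this happens only finitely often, and eventually
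$$(1+2\eta\gamma_n)(V_n-\epsilon/\eta)\le(1+\eta\gamma_n)(V_{n-1}-\epsilon/\eta).$$
Iterating gives $\limsup V_n\le\epsilon/\eta$. $\square$

Section 2 contains the algorithm and the three theorems. Section 3 computes the index of concrete methods, and Section 4 concludes.

## 2. Algorithm and Convergence

The following hypotheses are in force from now on.

- $A:H\to H$ is pseudo-monotone, $L$-Lipschitz and closed at zero, and $S\ne\emptyset$.
- $F:H\to H$ is Lipschitz and $\omega$-strongly monotone, and $\hat x$ is the unique point of $S$ with $\langle F\hat x,x-\hat x\rangle\ge0$ for all $x\in S$.

The choice $F=I$ gives $\hat x=P_S0$. The choice $F=I-g$, with $g$ a contraction, gives the viscosity solution $\hat x=P_Sg(\hat x)$ of [4,14].

A *scheme* consists of step factors $s_n\in(0,1]$ and weights $p_{nj},q_{nj}\ge0$, $0\le j<n$, with $\sum_jp_{nj}=\sum_jq_{nj}=1$.

> **Algorithm 1.**
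> **Input:** a scheme, steps $\lambda_n>0$, anchor weights $\gamma_n\ge0$, and $u_0\in C$.
> **For** $n=1,2,\dots$ compute
> $$b_n=\sum_{j<n}p_{nj}u_j,\qquad e_n=\sum_{j<n}q_{nj}u_j,\qquad u_n=P_C\big(b_n-s_n(\lambda_nAe_n+\gamma_nFe_n)\big).$$

For $j\ge1$, put $G_{nj}=0$ if $n<j$, $G_{jj}=1$, and $G_{nj}=\sum_ip_{ni}G_{ij}$ if $n>j$. This is the response at time $n$ to a unit displacement at time $j$. The scheme is *regular* if there are $B\ge1$, $\rho,\sigma\in(0,1)$ and $\pi_j\in[0,1]$ such that:

- **(R1)** $p_{nj},q_{nj}\le B\rho^{3(n-j)}$ for $0\le j<n$, and $|G_{nj}-\pi_j|\le B\rho^{3(n-j)}$ for $1\le j\le n$.
- **(R2)** For each $j\ge1$ we have $s_j\ge\sigma$, and $j$ is either *main* ($\pi_j\ge\sigma$) or *auxiliary* ($p_{nj}=0$ for all $n$).

If $j$ is auxiliary, then $G_{nj}=0$ for $n>j$, so $\pi_j=0$. The predictor of an extragradient step is an example. We count $0$ as main.

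Put $\tau_0=T_0=0$ and, for $n\ge1$,
$$\mu_n=\pi_ns_n,\qquad T_n=\sum_{j=1}^n\mu_j,\qquad\tau_n=s_n+\sum_jp_{nj}\tau_j,\qquad\tau_n'=\sum_jq_{nj}\tau_j.$$
The *lower mean* of a bounded real sequence is
$$\underline{\mathrm m}(z)=\lim_{N\to\infty}\frac1N\inf_{k\ge0}\sum_{k<n\le k+N}z_n.$$
The limit exists by superadditivity. The *index* of the scheme is
$$\kappa=\underline{\mathrm m}\big((\kappa_n)\big),\qquad\kappa_n=\mu_n(2\tau_n'-T_{n-1}-T_n).\tag{3}$$
Proposition 1 shows that $(\kappa_n)$ is bounded. The index measures how far, on average, the operator is evaluated beyond the midpoint of a step.

**Notation.** From now on the scheme is regular. The letter $K$ denotes constants that depend only on the scheme, and $K_N$ may also depend on $N$. By $O(r)$ we mean a quantity of norm at most $Kr$.

Let $n^*$ be the last main index not exceeding $n$. By (R1), $\sum_{j\le n-D}p_{nj}<1$ for a large fixed $D$, so main indices have bounded gaps. Thus
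$$n-n^*\le K,\qquad T_l-T_k\ge(l-k)/K-K\quad(k\le l).\tag{4}$$

For a sequence $(z_j)_{j\ge0}$, write $\Delta z_n=z_n-z_{n-1}$, $\Delta z_0=0$ and $[z]_n=\max_{0\le j\le n}\rho^{n-j}\|z_j\|$. Then $[z]_j\le\rho^{j-n}[z]_n$ for $j\le n$. Bounding the maximum of squares by a sum gives
$$\sum_{k<n\le l}[z]_n^2\le K\Big([z]_k^2+\sum_{k<n\le l}\|z_n\|^2\Big).\tag{5}$$

For any sequence $(u_n)_{n\ge0}$ in $H$, define $b_n,e_n$ as in Algorithm 1, and set $e_0=u_0$, $\xi_0=0$,
$$\xi_n=\frac{b_n-u_n}{s_n},\qquad\zeta_n=\xi_{n^*},\qquad c_n=u_0-\sum_{j=1}^n\mu_j\xi_j.$$
The center $c_n$ is modeled on the absolute probability sequences of inhomogeneous Markov chains [15].

**Proposition 1.** *For every sequence $(u_n)$ in $H$ the following hold.*

*(a) $|\tau_n-T_n|+|\tau_n'-T_n|\le K$, and $c_n\in\operatorname{conv}\{u_0,\dots,u_n\}$.*

*(b) $\|u_j-c_n\|+\|e_j-c_n\|\le K\rho^{j-n}[\xi]_n$ for $j\le n$, and $\|e_{n+1}-c_n\|\le K[\xi]_n$.*

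*(c) For $x\in H$ and $n\ge1$,*
$$\|c_n-x\|^2-\|c_{n-1}-x\|^2=-2\mu_n\langle\xi_n,e_n-x\rangle-\kappa_n\|\xi_n\|^2+O(\|\xi_n\|[\Delta\xi]_n).$$

*(d) Let $i$ be main, $n\ge1$ and $i,n\in[n'-D,n']$. Then, with a constant that also depends on $D$,*
$$u_n-u_i=-s_n(\xi_n-\zeta_n)+(\tau_i-\tau_n)\zeta_n+O([\Delta\zeta]_{n'}).$$

**Proof.** By induction, $u_j=u_0-\sum_iG_{ji}s_i\xi_i$ and $\tau_j=\sum_iG_{ji}s_i$. Hence, for $j\le n$,
$$u_j-c_n=\sum_{i=1}^n(\pi_i-G_{ji})s_i\xi_i,\qquad T_n-\tau_j=\sum_{i=1}^n(\pi_i-G_{ji})s_i,\tag{6}$$
where $|\pi_i-G_{ji}|\le B\min\{1,\rho^{3(j-i)}\}$. Since $\|\xi_i\|\le\rho^{i-n}[\xi]_n$, this gives the bound for $u_j$ in (b). Averaging with the weights $q$ gives the rest of (b).

Average (6) with the weights $q_{nj}$, using $|\pi_i-G_{ji}|\le B\rho^{2(j-i)}$. We obtain
$$e_n-c_n=\sum_{i\le n}h_i\xi_i,\qquad\sum_ih_i=T_n-\tau_n',\qquad|h_i|\le K\rho^{2(n-i)}.$$
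This and (6) with $j=n$ give the bounds in (a). If $u_0,\dots,u_n$ is continued by $u_l=b_l$, the continuation stays in the convex hull and tends to $c_n$. This completes (a).

Since $\|\xi_i-\xi_n\|\le K\rho^{i-n}[\Delta\xi]_n$, we get $e_n-c_n=(T_n-\tau_n')\xi_n+O([\Delta\xi]_n)$. Inserting this into
$$\|c_n-x\|^2-\|c_{n-1}-x\|^2=-2\mu_n\langle\xi_n,c_n-x\rangle-\mu_n^2\|\xi_n\|^2$$
proves (c).

Now average (6) with $p_{nj}$ instead. The coefficients of auxiliary indices vanish, so $\xi$ may be replaced by $\zeta$. The same argument gives
$$u_n+s_n(\xi_n-\zeta_n)=b_n-s_n\zeta_n=c_n+(T_n-\tau_n)\zeta_n+O([\Delta\zeta]_n).$$
In particular, $u_i=c_i+(T_i-\tau_i)\zeta_i+O([\Delta\zeta]_i)$ for main $i$. Subtract, and use $\zeta_i=\zeta_n+O([\Delta\zeta]_{n'})$ and $c_n-c_i=(T_i-T_n)\zeta_n+O([\Delta\zeta]_{n'})$. This proves (d). $\square$

The error term in (c) need not be small at each step, because the projection can change the velocity $\xi_n$ abruptly. The next proposition is the key estimate. It shows that, for a constant operator, such changes are rare, uniformly in $C$ and $H$.

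**Proposition 2.** *Let $a\in H$, $k\ge0$, and let $u_n\in C$ and $g_n\in a+N_C(u_n)$ for all $n\ge0$. Assume $g_n=\xi_n$ for $n>k$, so that $u_n=P_C(b_n-s_na)$ for these $n$. Put $R_n=[\xi]_n+[g]_n$. Then, for all $N\ge1$,*
$$\sum_{k<n\le k+N}\|\Delta\xi_n\|^2\le KN^{3/4}R_k^2.$$

**Proof.** Write $I=(k,k+N]$. We use repeatedly that
$$\langle a,u_j-y\rangle\le\langle g_j,u_j-y\rangle\quad(y\in C),\qquad\langle g_i-g_j,u_i-u_j\rangle\ge0.\tag{7}$$

*Step 1: a window inequality.* For $l\le j$, (7) and Proposition 1(b) give
$$|\langle a,u_l-u_j\rangle|\le\max\{\|g_l\|,\|g_j\|\}\,\|u_l-u_j\|\le K\rho^{2(l-j)}R_j^2.$$
Averaging with $p_{jl}$ gives $|\langle a,\xi_j\rangle|\le KR_j^2$. By (6), (R1) and $R_j\le\rho^{j-i}R_i$, it follows that $|\langle a,c_i-u_i\rangle|\le KR_i^2$.

For $j>k$, (7) with $y=b_j$ gives $\|\xi_j\|^2\le\langle a,\xi_j\rangle$. Let $k\le i\le l$. Since $c_l\in C$,
$$\sum_{i<j\le l}\mu_j\|\xi_j\|^2\le\langle a,c_i-c_l\rangle\le KR_i^2+\langle g_i,u_i-c_l\rangle\le KR_i^2+\langle g_i,c_i-c_l\rangle.$$
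As $c_i-c_l=\sum_{i<j\le l}\mu_j\xi_j$, this says that
$$\sum_{i<j\le l}\mu_j\big(\|\xi_j-g_i\|^2+\|\xi_j\|^2-\|g_i\|^2\big)\le KR_i^2.\tag{8}$$

*Step 2: the mean square speed is bounded.* Taking $i=k$ in (8), and using (R2), (4) and (5), we get $\sum_I[\zeta]_n^2\le KNR_k^2$.

Let $n>k$ be auxiliary and $i=n^*$. Proposition 1(d) gives $u_n-u_i=-s_n\xi_n+O([\zeta]_n)$. So by (7),
$$s_n\|\xi_n-g_i\|^2\le K\|\xi_n-g_i\|\big(\|g_i\|+[\zeta]_n\big).$$
Here $g_i=\zeta_n$ if $i>k$, and $\|g_i\|\le KR_k$ otherwise. Thus $\|\xi_n\|\le K(R_k+[\zeta]_n)$, and (5) yields
$$\sum_{n\in I}R_n^2\le KNR_k^2\qquad\text{for every }N\ge1.\tag{9}$$

*Step 3: main indices.* Put $M=4\sqrt N$ and $W_i=\{j>i:T_j-T_i\le M\}$. This is a finite interval whose $\mu$-weight lies in $(M-1,M]$. Apply (8) on $W_i$, multiply by $\mu_i$ and sum over $i\in I$. Using (9) and discarding nonpositive terms on the right, we find
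$$\sum_{i\in I}\sum_{j\in W_i}\mu_i\mu_j\|\xi_j-\xi_i\|^2\le KNR_k^2+\sum_{n\in I}\mu_n\|\xi_n\|^2\Big(M-\sum_{i\in I:\,n\in W_i}\mu_i\Big).\tag{10}$$

Suppose $T_n-T_k>M$, and let $i_0>k$ be the least index with $T_n-T_{i_0}\le M$. Then the last inner sum equals $T_{n-1}-T_{i_0-1}>M-1$. The remaining $n\in I$ satisfy $n\le k+KM$ by (4). Hence, by (9), the right side of (10) is at most $K(N+M^2)R_k^2\le KNR_k^2$.

If $i<i'$ are consecutive main indices in $I$, then $W_i\cap W_{i'}$ has weight at least $M-2\ge M/2$. Therefore
$$\frac M4\|\xi_i-\xi_{i'}\|^2\le\sum_{j\in W_i}\mu_j\|\xi_j-\xi_i\|^2+\sum_{j\in W_{i'}}\mu_j\|\xi_j-\xi_{i'}\|^2.$$
Sum over these pairs and use $\mu_i,\mu_{i'}\ge\sigma^2$. The first jump of $\zeta$ in $I$ has norm at most $KR_k$, by (4) and (9). With (5) we conclude that
$$\sum_{n\in I}[\Delta\zeta]_n^2\le K\sqrt N\,R_k^2.\tag{11}$$

*Step 4: auxiliary indices.* By (4) and Proposition 1(a), there is an integer $D\le K$ such that every $n>k+D$ has main indices $i_\pm\in[n-D,n+D]$ with $\tau_{i_-}\le\tau_n\le\tau_{i_+}$. Choose $i\in\{i_-,i_+\}$ with $(\tau_i-\tau_n)\langle\xi_n-\zeta_n,\zeta_n\rangle\le0$. Since $\xi_i=\zeta_n+O([\Delta\zeta]_{n+D})$, (7) and Proposition 1(b),(d) give
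$$0\le\langle\xi_n-\xi_i,u_n-u_i\rangle\le-s_n\|\xi_n-\zeta_n\|^2+K[\Delta\zeta]_{n+D}R_{n+D}.$$
For $k\le n\le k+D$ we have $\|\xi_n-\zeta_n\|\le KR_k$ by (9). The Cauchy–Schwarz inequality, with (9) and (11) for $N+D$, now gives
$$\sum_{k\le n\le k+N}\|\xi_n-\zeta_n\|^2\le KN^{3/4}R_k^2.$$
Together with (11), this proves the claim. $\square$

We now let the operator vary.

**Proposition 3.** *Assume $\kappa>0$. There are $t_0\in(0,1/2]$ and $\delta,K_0>0$, depending only on the scheme, with the following property. Suppose that, for all $n\ge0$, $u_n\in C$, $\nu_n\in N_C(u_n)$, $\varepsilon_n\in H$ and*
$$\xi_n=\lambda_nAe_n+\varepsilon_n+\nu_n,\qquad0<\lambda_nL\le t_0,\qquad1-t_0\le\lambda_{n+1}/\lambda_n\le1.\tag{12}$$
*Put $Q_n=[\xi]_n+[\varepsilon]_n$. Then there are $\Phi_n\in[0,K_0Q_n^2]$ such that $V_n=\|c_n-\hat x\|^2+\Phi_n$ satisfies*
$$V_n\le V_{n-1}-\delta Q_n^2-2\mu_n\langle\varepsilon_n,e_n-\hat x\rangle+K_0\|\varepsilon_n\|^2\qquad(n\ge1).\tag{13}$$

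**Proof.** The number $t_0$ is chosen at the end, and $K,K_N$ do not depend on it. Put $Y_n=t_0Q_n+[\varepsilon]_n$ and $Z_n=[\Delta\xi]_n+Y_n$. For any $j,n\ge0$ define
$$g_j^n=\lambda_nAe_n+\frac{\lambda_n}{\lambda_j}\nu_j=\lambda_n(Ae_n-Ae_j)+\frac{\lambda_n}{\lambda_j}(\xi_j-\varepsilon_j).$$
For $j\le n$ we have $0\le1-\lambda_n/\lambda_j\le t_0(n-j)$. So Proposition 1(b) gives
$$\|g_j^n\|\le K\rho^{j-n}Q_n,\qquad\|g_j^n-\xi_j\|\le K(n-j+1)\rho^{j-n}Y_n.\tag{14}$$
For $j<n\le j+N$ we have $0\le\lambda_j/\lambda_n-1\le K_Nt_0$, and likewise
$$\|g_n^j-\xi_n\|\le K_NY_n.\tag{15}$$
Fix $0\le k\le l$. Unmarked sums run over $k<n\le l$, and $E=Q_k^2+\sum\|\varepsilon_n\|^2$.

*Step 1: the velocity varies slowly in the mean.* Given $j\ge0$, put $a=\lambda_jAe_j$ and continue $u_0,\dots,u_j$ by $u_n^{(j)}=P_C(b_n^{(j)}-s_na)$. Proposition 2, with $g_i=g_i^j$ for $i\le j$, and (14) give
$$\sum_{j<n\le j+N}\|\Delta\xi_n^{(j)}\|^2\le KN^{3/4}Q_j^2.$$
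Since $g_n^j-a\in N_C(u_n)$, the original sequence satisfies $u_n=P_C(b_n-s_na+s_n(g_n^j-\xi_n))$. By nonexpansiveness, (15) and induction, $\|u_i-u_i^{(j)}\|\le K_NY_n$ for $i\le n\le j+N$. Hence
$$\|\Delta\xi_n\|^2\le2\|\Delta\xi_n^{(j)}\|^2+K_NY_n^2\qquad(j<n\le j+N).$$
For $n\le k+N$, use this with $j=k$. For larger $n$, average it over $j=n-N,\dots,n-1$. Summing over $n$ and applying (5), we obtain
$$\sum Z_n^2\le(KN^{-1/4}+K_Nt_0^2)\sum Q_n^2+K_NE.\tag{16}$$

*Step 2: the normal vectors.* For $j<n$ we have $\langle\nu_j,u_n-u_j\rangle\le0$. So by (14),
$$\langle\nu_n,u_n-u_j\rangle\le\langle g_n^n-g_j^n,u_n-u_j\rangle\le K(n-j+1)\rho^{2(j-n)}Z_nQ_n.$$
Averaging with $q_{nj}$ gives $\langle\nu_n,u_n-e_n\rangle\le KZ_nQ_n$. Also $\langle\nu_n,u_n-\hat x\rangle\ge0$, and $\langle Ae_n,e_n-\hat x\rangle\ge0$ by (1), because $e_n\in C$. Proposition 1(c) therefore gives
$$D_n:=\|c_n-\hat x\|^2-\|c_{n-1}-\hat x\|^2+2\mu_n\langle\varepsilon_n,e_n-\hat x\rangle\le-\kappa_n\|\xi_n\|^2+KZ_nQ_n.\tag{17}$$

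*Step 3: use of the index.* As $\kappa>0$, the sum of $\kappa_n-\kappa/2$ over any interval is at least $-K$. For $h>0$, split $\{n\in(k,l]:\|\xi_n\|^2>h\}$ into maximal intervals. Each begins at $k+1$ or at an upcrossing of the level $h$. Integrating over $h$ gives
$$\sum\Big(\kappa_n-\frac\kappa2\Big)\|\xi_n\|^2\ge-K\Big(\|\xi_k\|^2+\sum\big|\|\xi_n\|^2-\|\xi_{n-1}\|^2\big|\Big)\ge-KE-K\sum Z_nQ_n.$$
By (5), $\sum Q_n^2\le K(\sum\|\xi_n\|^2+E)$. So (17) gives, for some $\delta>0$ depending only on the scheme,
$$\sum D_n\le-3\delta\sum Q_n^2+K\sum Z_nQ_n+KE\le-2\delta\sum Q_n^2+K\sum Z_n^2+KE.$$
In (16), choose first $N$ large and then $t_0$ small. We obtain $\sum D_n\le-\delta\sum Q_n^2+K_0E$.

*Step 4: a Lyapunov function.* With $X_n=D_n+\delta Q_n^2-K_0\|\varepsilon_n\|^2$, we have shown that $\sum_{k<n\le l}X_n\le K_0Q_k^2$ for all $k\le l$. Following Willems' construction of storage functions [16], set
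$$\Phi_l=\min_{0\le k\le l}\Big(K_0Q_k^2-\sum_{k<n\le l}X_n\Big).$$
Then $0\le\Phi_l\le K_0Q_l^2$ and $\Phi_l\le\Phi_{l-1}-X_l$. The latter is (13). $\square$

We can now prove the main result.

**Theorem 1.** *Let the scheme be regular with $\kappa>0$, and let $t_0$ be the constant of Proposition 3. Assume that*

- *(P1) $(\lambda_n)$ is nonincreasing, $\lambda_{n+1}/\lambda_n\to1$ and $L\lim\lambda_n<t_0$;*
- *(P2) $\gamma_n=0$ at auxiliary indices, $\gamma_n/\lambda_n^2\to0$ and $\sum\gamma_n=\infty$.*

*Then the sequence $(u_n)$ of Algorithm 1 converges in norm to $\hat x$.*

Constant steps $\lambda<t_0/L$ satisfy (P1). The choice $\lambda_n=n^{-1/4}$, with $\gamma_n=1/n$ at main indices, satisfies both conditions and needs neither $L$ nor $t_0$. The actual steps $s_n\lambda_n$ may oscillate.

**Proof.** For some $n_0\ge1$ and all $n\ge n_0$, (12) holds with $\varepsilon_n=\gamma_nFe_n$. For $n<n_0$, replace $\lambda_n$ by $\lambda_{n_0}$ in the analysis, take $\nu_n=0$, and let (12) define $\varepsilon_n$. Proposition 3 then applies.

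Put $r_n=\|e_n-\hat x\|$ and $\eta=\sigma^2\omega/4$. We have $V_n\le2r_n^2+KQ_n^2$, and $K_0\|Fe_n\|^2\le K_1(1+r_n^2)$ for some $K_1$. Since $\mu_n\ge\sigma^2$ whenever $\gamma_n>0$,
$$-2\mu_n\gamma_n\langle Fe_n,e_n-\hat x\rangle\le-8\eta\gamma_nr_n^2+2\mu_n\gamma_n\langle F\hat x,\hat x-e_n\rangle.$$
Add $2\eta\gamma_nV_n$ to both sides of (13). As $\gamma_n\to0$, we get for large $n$
$$(1+2\eta\gamma_n)V_n\le V_{n-1}-\tfrac\delta2Q_n^2+\gamma_nh_n,\qquad h_n=K_1\gamma_n+2\mu_n\langle F\hat x,\hat x-e_n\rangle-\eta r_n^2.\tag{18}$$
The sequence $(h_n)$ is bounded above.

Consider a subsequence on which $h_n>0$, $\gamma_n>0$ and $Q_n^2/\gamma_n$ is bounded. Along it, $(e_n)$ is bounded and $Q_n/\lambda_n\to0$. Hence $\|u_n-e_n\|\le KQ_n\to0$ and
$$\|Au_n+\nu_n/\lambda_n\|\le L\|u_n-e_n\|+Q_n/\lambda_n\to0.$$
By Lemma 1, all weak cluster points of this subsequence of $(e_n)$ lie in $S$. So $\limsup\langle F\hat x,\hat x-e_n\rangle\le0$, and $h_n\to0$ along it.

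Lemma 2 gives $V_n\to0$, and then (18) gives $Q_n\to0$. Finally, $\|u_n-\hat x\|\le\sqrt{V_n}+KQ_n\to0$. $\square$

The next theorem shows that the sign condition is sharp.

**Theorem 2.** *Let the scheme be regular with $\kappa<0$. Take $H=C=\mathbb C\cong\mathbb R^2$, $Ax=\mathrm ix$ and $Fx=x-1$, so that $S=\{0\}$. For every sufficiently small constant step $\lambda_n=t$ and every $u_0$, there is a sequence $(\gamma_n)$ satisfying (P2) for which $u_n\not\to0$.*

**Proof.** For a main index $k\ge1$, consider first the *impulse response* at $k$, defined by $u_j=0$ for $j<k$, $u_k=1$, and $\xi_n=\mathrm ite_n$ for $n>k$. Here $c_k=\pi_k\ge\sigma$ and $[\xi]_k\le\sigma^{-2}|c_k|$.

Suppose $n>k$ and $[\xi]_{n-1}\le\sigma^{-2}|c_{n-1}|$. Proposition 1(b) gives $|\xi_n|\le Kt|c_{n-1}|$. For small $t$ it follows that $|c_n|\ge\sqrt\rho\,|c_{n-1}|$ and
$$\frac{[\xi]_n}{|c_n|}\le\max\Big\{\sqrt\rho\,\frac{[\xi]_{n-1}}{|c_{n-1}|},\,Kt\Big\}\le\sigma^{-2}.$$
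By induction, $[\xi]_n\le K(t+\eta_n)|c_n|$, where $\eta_n=\rho^{(n-k)/2}$.

For $n\ge k+2$ we have $|\Delta\xi_n|=t|e_n-e_{n-1}|\le Kt[\xi]_n$, while $|\Delta\xi_k|+|\Delta\xi_{k+1}|\le K|c_k|$. Hence $[\Delta\xi]_n\le K(t^2+\eta_n)|c_n|$. For $n>k$ we also have $\langle\xi_n,e_n\rangle=0$ and $|e_n|=|c_{n-1}|(1+O(t+\eta_n))$. So Proposition 1(c) gives
$$|c_n|^2/|c_{n-1}|^2=1-\kappa_nt^2+O(t^3+t\eta_n).$$
Taking logarithms and summing,
$$\log|c_l|^2\ge-t^2\sum_{k<n\le l}\kappa_n-Kt^3(l-k)-K.\tag{19}$$

Since $\kappa<0$ and $(\kappa_n)$ is bounded, there are arbitrarily late and arbitrarily long intervals $(k,l]$, with $k$ main, on which the mean of $\kappa_n$ is at most $\kappa/2$. Let $Kt\le|\kappa|/4$ in (19). By Proposition 1(a), we can choose $k_1<l_1<k_2<l_2<\cdots$ so that the impulse response at $k_m$ reaches modulus at least $m^2$ on $[k_m,l_m]$.

Now run Algorithm 1 with $\gamma_{k_m}\in\{1/m,2/m\}$ and $\gamma_n=0$ otherwise. Then (P2) holds. Given the run before $k_m$, the two choices of $\gamma_{k_m}$ produce continuations that differ on $[k_m,l_m]$ by $s_{k_m}(1-e_{k_m})/m$ times the impulse response. So we can choose $\gamma_{k_m}$ successively such that
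$$\max_{k_m\le n\le l_m}|u_n|\ge\sigma m\,|1-e_{k_m}|/2.$$
If $u_n\to0$, then $e_n\to0$ by (R1), and the right side tends to infinity. This is a contradiction. $\square$

When every step is an extragradient step, the mean-value viewpoint works on the whole step range.

**Theorem 3.** *Let $(x_k)$ be generated by (2) from $x_0,x_1\in H$. Assume $0<\inf\lambda_k\le\sup\lambda_k<1/L$, $\inf\beta_k>0$, $0<\gamma_k\to0$, $\sum\gamma_k=\infty$ and $m_k:=\beta_k+\gamma_k\le1$. Let $\bar\alpha_k$ be the point of $[0,1/m_{k-1}-1]$ nearest to $\alpha_k$, and assume*
$$\eta_k:=|\alpha_k-\bar\alpha_k|\,\|x_k-x_{k-1}\|/\gamma_k\to0.$$
*Then $x_k\to P_S0$ in norm. In particular, every sequence $\alpha_k\in[0,1/m_{k-1}-1]$ is admissible.*

**Proof.** Let $\hat x=P_S0$. The extragradient inequality [2,3], which uses only (1) and Lipschitz continuity, reads
$$\|z_k-\hat x\|^2\le\|w_k-\hat x\|^2-(1-\lambda_k^2L^2)\|w_k-y_k\|^2.\tag{20}$$
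Put $v_k=\beta_kz_k/m_k$. Since $z_k=v_k+(\gamma_k/\beta_k)v_k$,
$$\|v_k-\hat x\|^2\le\|z_k-\hat x\|^2-\frac{2\gamma_k}{\beta_k}\big(\|v_k-\hat x\|^2+\langle\hat x,v_k-\hat x\rangle\big).\tag{21}$$

Let $\theta_k=\bar\alpha_{k+1}m_k\in[0,1-m_k]$ and $\bar w_k=x_k+\bar\alpha_k(x_k-x_{k-1})$. Then $\|w_k-\bar w_k\|=\eta_k\gamma_k$, and
$$x_{k+1}=x_k+m_k(v_k-x_k),\qquad\bar w_{k+1}=x_k+(m_k+\theta_k)(v_k-x_k)$$
are both convex combinations of $x_k$ and $v_k$. The numbers $\varpi_k=m_k+\theta_km_{k+1}+\theta_k\theta_{k+1}m_{k+2}+\cdots$ lie in $[m_k,1]$ and satisfy $\varpi_k=m_k+\theta_k\varpi_{k+1}$. Set
$$V_k=(1-\varpi_k)\|x_k-\hat x\|^2+\varpi_k\|\bar w_k-\hat x\|^2.$$
The identity for the squared norm of a convex combination gives
$$V_{k+1}\le(1-\varpi_k)\|x_k-\hat x\|^2+\varpi_k\|v_k-\hat x\|^2-m_k(1-\varpi_k)\|x_k-v_k\|^2.\tag{22}$$
In particular, $V_{k+1}\le2\|v_k-\hat x\|^2+2(1-\varpi_k)\|x_k-v_k\|^2$. Add $\gamma_k/2$ times this inequality to (22), and insert (21) and (20). For large $k$ we have $\|w_k-\hat x\|^2\le(1+\eta_k\gamma_k)\|\bar w_k-\hat x\|^2+2\eta_k\gamma_k$. So, for some $\delta>0$ and all large $k$,
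$$(1+\tfrac12\gamma_k)V_{k+1}\le(1+\tfrac14\gamma_k)V_k-\delta\|w_k-y_k\|^2+\gamma_kh_k,$$
where $h_k=2\eta_k+\frac{2\varpi_k}{\beta_k}\langle\hat x,\hat x-v_k\rangle-\|v_k-\hat x\|^2$ is bounded above.

Take a subsequence on which $h_k>0$ and $\|w_k-y_k\|^2/\gamma_k$ is bounded. Along it, $(v_k)$ is bounded, $z_k-v_k\to0$ and $\|z_k-y_k\|\le\|w_k-y_k\|\to0$. Moreover, $\nu_k=(w_k-y_k)/\lambda_k-Aw_k\in N_C(y_k)$ and $Ay_k+\nu_k\to0$. By Lemma 1, the weak cluster points of this subsequence of $(v_k)$ lie in $S$, so $h_k\to0$ along it.

Lemma 2 gives $V_k\to0$. Hence $\bar w_k$, $w_k$, $z_k$ and $v_k$ tend to $\hat x$. So does $x_k$, because $\inf m_k>0$. $\square$

## 3. Explicit Thresholds

We compute the index exactly for a family of inertial Mann methods. Let $x_0=x_1\in C$ and
$$w_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad x_{k+1}=(1-\beta_k)x_k+\beta_kz_k.\tag{23}$$
Write $\mathcal P(b,e)$ for one projection of Algorithm 1 with base $b$, evaluation point $e$ and step factor $r_k$. Each iteration uses one of the following rules, in any order.

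| Rule | $z_k$ | $a_k$ | $\chi_k$ |
|---|---|---|---|
| single step | $\mathcal P(w_k,w_k)$ | $r_k$ | $0$ |
| double step | $\mathcal P(y_k,y_k)$, with $y_k=\mathcal P(w_k,w_k)$ | $2r_k$ | $2r_k^2$ |
| extragradient | $\mathcal P(w_k,y_k)$, with $y_k=\mathcal P(w_k,w_k)$ | $r_k$ | $2r_k^2$ |

**Proposition 4.** *Suppose $\inf\beta_k>0$, $\inf r_k>0$, $r_k\le1$ and $0\le\theta_k:=\alpha_{k+1}\beta_k\le1-\beta_k$. Define*
$$\varpi_k=\beta_k+\theta_k\beta_{k+1}+\theta_k\theta_{k+1}\beta_{k+2}+\cdots,\qquad d_1=0,\quad d_{k+1}=\theta_k(d_k+a_k).$$
*Then (23) is a regular scheme, and its index has the same sign as the lower mean of*
$$I_k=\varpi_k\big(2(1-\varpi_k)a_kd_k+\chi_k-\varpi_ka_k^2\big).$$

**Proof.** List the projected points in order as $u_1,u_2,\dots$, with $u_0=x_1$. Since $w_{k+1}=(1-\beta_k-\theta_k)x_k+(\beta_k+\theta_k)z_k$, all weights are nonnegative and decay geometrically.

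Extragradient predictors are auxiliary. A unit displacement at any other projection of iteration $k$ moves $x_{k+1}$ by $\beta_k$. For $l>k$, it moves $w_l-x_l$ by $\theta_k\cdots\theta_{l-1}$ and $x_{l+1}-x_l$ by $\beta_l$ times this amount. The response thus tends geometrically to $\varpi_k\in[\beta_k,1]$. This proves (R1) and (R2).

Extend $\tau$ to convex combinations by using the same weights. Then $\tau(z_k)=\tau(w_k)+a_k$ and $\tau(w_k)-\tau(x_k)=d_k$. As $\varpi_k=\beta_k+\theta_k\varpi_{k+1}$, the quantity $\tau(x_k)+\varpi_kd_k$ increases by $\varpi_ka_k$ in iteration $k$. It therefore equals the value of $T$ at the start of that iteration, and $\tau(w_k)$ exceeds this value by $(1-\varpi_k)d_k$. Summing $\kappa_n$ over the iteration now gives $I_k$. Each iteration has one or two projections, so the two lower means have the same sign. $\square$

When Theorem 1 applies, $z_k\to\hat x$ and hence $x_k\to\hat x$.

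**Example 1 (skipping extra steps).** Let $\alpha\ge0$ and $\beta>0$ be constant with $(1+\alpha)\beta\le1$, and let $r_k=1$. Use the extragradient rule on an arbitrary set $J$ of iterations and the single step elsewhere. With $\theta=\alpha\beta$ and $\varpi=\beta/(1-\theta)$, we have $d_k\to\theta/(1-\theta)$. So the index has the sign of
$$\underline{\mathrm m}(\mathbf 1_J)-\frac\varpi2+\frac{(1-\varpi)\theta}{1-\theta}.$$
Here $\underline{\mathrm m}(\mathbf 1_J)$ is the lower Banach density of $J$. Without inertia the critical density is $\beta/2$: Theorem 1 applies above it and Theorem 2 below it.

**Example 2 (the double step printed in [4]).** With $\alpha_k=0$ and the double step throughout, $I_k=2\beta_kr_k^2(1-2\beta_k)$. If $\sup\beta_k<1/2$, Theorem 1 gives strong convergence on constrained pseudo-monotone problems, however $\beta_k$ and $r_k$ oscillate. This uses small steps and places the anchor inside the projections. If $\inf\beta_k>1/2$, Theorem 2 applies.

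**Example 3 (golden ratio algorithm).** Let $b_1=u_0$, $b_{n+1}=(1-\beta_n)b_n+\beta_nu_n$ and $e_n=u_{n-1}$, with $\beta_n,s_n\in[\sigma,1]$. The scheme is regular with $\pi_n=\beta_n$ and $\tau_n=T_{n-1}+s_n$. Hence
$$\kappa_n=\beta_ns_n\big(2(1-\beta_{n-1})s_{n-1}-\beta_ns_n\big)\qquad(n\ge2).$$
For $s_n=1$ and $\beta_n=1-1/c$, the index is positive exactly when $1<c<3$. So the range found in [8] also gives norm convergence of the anchored method, with small steps, on pseudo-monotone problems in Hilbert space.

## 4. Conclusions

For regular mean-value projection methods with small steps, a positive index gives strong convergence on every solvable Lipschitz pseudo-monotone problem that is closed at zero. A negative index allows failure already in the plane. For the inertial Mann extragradient method, the inertia need not vanish, on the full step range. Schemes of index zero, schemes with negative weights and good explicit values of $t_0$ are not covered here.
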